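# NOISE-SWAPPED CONFORMAL PREDICTION: COVERING WHOLE TRUE TRAJECTORIES WITHOUT GROUND TRUTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A world model is usually calibrated against a state estimator whose errors enter both the model's input and its label. These errors partly cancel, so observed prediction errors can be far smaller than true ones. Noise-informed conformal prediction compensates with simulated noise, but its guarantee assumes that the unobservable true errors are Gaussian or elliptical. We obtain finite-sample coverage of the *entire true trajectory* from per-step noise reports, for every measurable model, state distribution, norm and horizon. The dependence of the noise across time is unknown. The idea is to add a second copy of the noise to the model's input and exchange the two copies, which detaches the label noise from the observed input. If each pair of input and label noises is symmetric, calibration at level $\alpha/2$ gives coverage $1-\alpha$ with no other knowledge of the label noise. Without symmetry, level $\alpha$ suffices after padding by a number of standard deviations that does not depend on dimension, horizon or $\alpha$. For affine models we prove a converse on every data distribution: any valid radius must cover our calibration score at level $\alpha$. The factor two is sharp.

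## 1 INTRODUCTION

A planner that uses a learned dynamics model needs sets that contain the robot's true future states. Conformal prediction (CP) supplies such sets when true states are available for calibration (Vovk et al., 2005; Lei et al., 2018). Most robots record only estimates. If the estimated position has drifted by a metre, then so have the prediction and the label, and their difference hides the drift.

Anonymous (2027) identified this cancellation and proposed Noise-Informed Conformal Prediction (NICP). It propagates the estimator's covariance through the model and adds matching noise to each observed error. The analysis gives a covariance inequality, which implies coverage when the true and augmented errors are centered Gaussian or share an elliptical family. Freedom from such hypotheses is the main reason to use CP, and here the hypothesis concerns errors that are never observed. The alternative is to add a bound on the label noise to the conformal radius. This is valid, but it behaves as if model error and noise always pointed the same way.

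We show that the efficiency of noise augmentation is compatible with arbitrary models and arbitrary model errors. Let $(\epsilon,v)$ be the input and label noise, so that $x^{\rm obs}=x+\epsilon$ and $y^{\rm obs}=y+v$. Let $(\epsilon',v')$ be an independent copy. Then

$$\frac{f(x^{\rm obs}+\epsilon')+f(x^{\rm obs}-\epsilon')}{2}-y
=\frac{f(x+\epsilon+\epsilon')-y-v'}{2}+\frac{f(x+\epsilon-\epsilon')-y+v'}{2}. \tag{1}$$

If the noise pair is symmetric, both numerators on the right have the law of $f(x^{\rm obs}+\epsilon')-y^{\rm obs}$, which we can simulate. So the true error on the left is the midpoint of two copies of an observable error. It leaves a convex set only if one of them does. Neither $v'$ nor its correlation with $\epsilon'$ is ever needed.

This paper makes three contributions. **i)** We construct online prediction sets that cover all true states of a trajectory simultaneously, with no regularity condition on the model and no knowledge of temporal correlations (Theorems 1–3). **ii)** For affine models, we show on every data distribution that covering our score at level $\alpha$ is necessary, while level $\alpha/2$ is sufficient (Theorem 4). **iii)** We show that the factor two is sharp, and that covariance propagation can have coverage near zero for nonlinear models even with exact Gaussian noise reports (Propositions 1 and 2).

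## 2 RELATED WORK

**Conformal Prediction for Unobserved Targets.** Einbinder et al. (2024) prove clean-label coverage under score dominance, for example with symmetric unimodal responses and independent symmetric noise. Guille-Escuret & Ndiaye (2024) obtain coverage $1-2\alpha$ of a noise-free output when the label noise has median zero *given the input*. Our Theorem 2 reduces to that argument for one step without input noise. Their condition fails under cancellation, because the noisy input is informative about the label noise. Cohen et al. (2025) estimate the clean threshold by deconvolving a label-noise kernel. Zheng et al. (2026) accept a latent candidate when its specified response law puts little mass outside a conformal set. Our prediction step has a similar form, but no response law given the observed input is available here. For whole trajectories, Weisman et al. (2026) calibrate the maximum score over time. Huang et al. (2026) handle measurement noise by enlarging the sets with a known noise quantile, as does the Robust CP baseline of Anonymous (2027).

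**Adding Noise to Noisy Data.** Deliberate re-noising appears in simulation-extrapolation (Cook & Stefanski, 1994), self-supervised denoising (Moran et al., 2020; Pang et al., 2021) and data fission (Leiner et al., 2025). Pairs $\pm\epsilon'$ go back to Hammersley & Morton (1956). We also use randomized voting among sets (Gasparin & Ramdas, 2024) and maximally dependent couplings (Lai & Robbins, 1976). To our knowledge, the use of an exchange of noise copies to eliminate an *unknown* input–label dependence, and the resulting trajectory guarantees, are new.

## 3 PRELIMINARIES

**Prediction queries.** A trajectory contains $H$ queries. Query $t$ has a true input $x_t\in\mathbb R^{d_x}$, a true target $y_t\in\mathbb R^{d_y}$, a fixed measurable predictor $f_t$ and a norm $s_t$. A query may be a one-step prediction, a single coordinate or a multi-step rollout. Write $B_t(q)=\{e:s_t(e)\le q\}$. For $\Sigma\succeq0$, let $\mathcal E(\Sigma)=\{\Sigma^{1/2}u:\|u\|_2\le1\}$ be the ellipsoid of one standard deviation. A random vector is *symmetric* if it has the law of its negative.

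**Conformal quantiles.** For i.i.d. scores $R_1,\dots,R_{N+1}$ and $a\in(0,1)$, let $\hat q_a$ be the $\lceil(N+1)(1-a)\rceil$-th smallest of $R_1,\dots,R_N,+\infty$. Then (Lei et al., 2018)

$$\mathbb P(R_{N+1}>\hat q_a)\le a. \tag{2}$$

## 4 METHODOLOGY

### 4.1 PROBLEM STATEMENT

On each of $N$ calibration trajectories we observe

$$x_t^{\rm obs}=x_t+\epsilon_t,\qquad y_t^{\rm obs}=y_t+v_t,\qquad t=1,\dots,H.$$

The observed and true errors are $e_t^{\rm obs}=f_t(x_t^{\rm obs})-y_t^{\rm obs}$ and $e_t^{\rm true}=f_t(x_t^{\rm obs})-y_t$. Consecutive queries may share noise, as when $v_t$ is the state component of $\epsilon_{t+1}$. For each query the estimator also provides a *report*, which is a distribution $\nu_t$ for the input noise. On a new trajectory we seek sets $C_t$, each computable when its query arrives, with

$$\mathbb P(y_t\in C_t\text{ for all }t\le H)\ge1-\alpha. \tag{3}$$

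**Assumption 1 (conservative reports).** *The trajectories are i.i.d. Each has an unobserved context $\theta$, in a standard Borel space, which determines its true inputs, true targets and reports. For almost every $\theta$ and every $t$,*

$$\nu_t=\operatorname{Law}(\epsilon_t\mid\theta)*\rho_t \tag{4}$$

*for some symmetric law $\rho_t$, which need not be known.*

The main example is $\nu_t=\mathcal N(0,\Sigma_t)$ when, given $\theta$, the input noise is centered Gaussian with covariance at most $\Sigma_t$. The noise law may vary with the trajectory. Appendix A gives reports that need no covariance estimate, and extends the model to Bayesian estimators and linear feedback.

We use *either* of the following conditions on the label noise.

**Assumption 2 (symmetry).** *Given $\theta$, each pair $(\epsilon_t,v_t)$ is symmetric.*

**Assumption 3 (moments).** *Given $\theta$, each $v_t$ has mean zero and covariance at most a reported matrix $\Sigma_t^y$.*

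Assumption 2 holds for every centered Gaussian noise process, whatever its correlations, and it requires no moments. Assumption 3 allows any dependence between $\epsilon_t$ and $v_t$. Neither restricts the dependence across queries or the distribution of the model errors $f_t(x_t)-y_t$.

### 4.2 THE NOISE SWAP

Define the perturbed prediction $F_t(\zeta)=f_t(x_t^{\rm obs}+\zeta)$, and set

$$\lambda_t(q)=\nu_t\{\zeta:s_t(F_t(\zeta)-y_t^{\rm obs})>q\},\qquad
\Lambda(q)=\min\Big\{1,\sum_{t=1}^H\lambda_t(q)\Big\}. \tag{5}$$

The function $\Lambda$ is observable and is the survival function of a nonnegative random variable. Let $\mathcal T$ denote the context and noise of the trajectory. Its **re-noised score** $R$ is a random draw with

$$\mathbb P(R>q\mid\mathcal T)=\Lambda(q).$$

For $H=1$, we may take $R=s_1(f_1(x_1^{\rm obs}+\zeta)-y_1^{\rm obs})$ with $\zeta\sim\nu_1$. The truncation in (5) occurs within each trajectory, so a trajectory on which the model fails many times counts only once.

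For the analysis, fix $\theta$. Draw an independent copy $(\epsilon'_t,v'_t)_{t\le H}$ of the *whole noise path*, and independent $\eta_t\sim\rho_t$. Then $\zeta'_t=\epsilon'_t+\eta_t$ has law $\nu_t$. Define

$$\beta(q)=\mathbb P\big(\exists t:\ s_t(F_t(\zeta'_t)-y_t-v'_t)>q\ \big|\ \mathcal T\big). \tag{6}$$

Equation (6) involves the true target, and its label noise $v'_t$ is independent of the observed input given $\theta$.

**Theorem 1 (noise swap).** *Under Assumption 1, for every $q\ge0$,*

$$\mathbb E[\beta(q)\mid\theta]\le\mathbb P(R>q\mid\theta).$$

We cannot compute $\beta$. However, this one number controls all queries at once. It therefore suffices to build each $C_t$ so that excluding $y_t$ forces $\beta$ to be large.

### 4.3 NOISE-SWAPPED CONFORMAL PREDICTION

Draw one $U\sim\operatorname{Unif}(0,1)$ for the whole test trajectory. Define

$$\bar F_t(\zeta)=\frac{F_t(\zeta)+F_t(-\zeta)}2,\qquad
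\pi_t(y)=\nu_t\{\zeta:s_t(\bar F_t(\zeta)-y)>q\}.$$

The **antithetic tube** consists of the sets

$$C_t^{\rm A}(q)=\{y:\pi_t(y)<U\}. \tag{7}$$

**Theorem 2.** *Under Assumptions 1 and 2, for every $q\ge0$,*

$$\mathbb P\big(\exists t:y_t\notin C^{\rm A}_t(q)\mid\theta\big)\le2\,\mathbb P(R>q\mid\theta). \tag{8}$$

*Hence the sets $C_t^{\rm A}(\hat q_{\alpha/2})$ satisfy (3). Averaged over $U$, the volume of $C_t^{\rm A}(q)$ is exactly that of $B_t(q)$.*

If $f_t$ is affine, (7) is the ordinary ball $f_t(x_t^{\rm obs})+B_t(q)$. If also $H=1$ and the report is Gaussian, then $R$ is the score of NICP with Jacobian propagation. So for affine models, Theorem 2 gives NICP coverage $1-2\alpha$ whatever the distribution of the model error.

To drop symmetry, let $\mu_t$ and $\Sigma_t^f$ be the mean and covariance of $F_t(\zeta)$ for $\zeta\sim\nu_t$. The **padded tube** consists of the Minkowski sums

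$$C_t^{\rm P}(q)=\mu_t+B_t(q)+\sqrt{\frac U{1-U}}\,\Big(\mathcal E(\Sigma_t^f)+\mathcal E(\Sigma_t^y)\Big). \tag{9}$$

If these moments do not exist, take $C_t^{\rm P}(q)=\mathbb R^{d_y}$. The multiplier in (9) has median $1$ and mean $\pi/2$.

**Theorem 3.** *Under Assumptions 1 and 3, for every $q\ge0$,*

$$\mathbb P\big(\exists t:y_t\notin C^{\rm P}_t(q)\mid\theta\big)\le\mathbb P(R>q\mid\theta). \tag{10}$$

*Hence the sets $C_t^{\rm P}(\hat q_\alpha)$ satisfy (3).*

The procedure has three steps. **i)** Draw one re-noised score per calibration trajectory. **ii)** Compute their conformal quantile. **iii)** Output (7) or (9) as each test query arrives. The quantile is finite once $N+1\ge2/\alpha$, whatever the horizon.

Theorems 1–3 are proved in Appendix B. Replacing $U$ by $1/2$ removes the test-time randomization and at most doubles the bounds. Appendix C gives a version of Theorem 2 with finitely many model evaluations. For $H=1$, it needs one evaluation per calibration point and two per test point.

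## 5 OPTIMALITY

### 5.1 A LOWER BOUND ON EVERY DISTRIBUTION

Suppose that $f_t(x)=J_tx+b_t$ and that the reports are fixed laws $\nu_t=\mathcal N(0,\Sigma_t)$, with

$$0\prec J_t\Sigma_tJ_t^\top\preceq\Sigma_t^y.$$

Consider any procedure that outputs the sets $f_t(x_t^{\rm obs})+B_t(\hat r)$, where $\hat r$ is a possibly randomized function of the observed calibration errors.

**Theorem 4.** *Suppose the procedure satisfies (3) under every law obeying Assumptions 1–3. Then, for every $N$ and every distribution of the observed errors $(e_t^{\rm obs})_{t\le H}$,*

$$\mathbb P(R_{N+1}>\hat r)\le\alpha.$$

Appendix B.3 extends this to radii that also use the observed states, in the limit of widely spread states.

Let $r_a$ solve $\mathbb P(R>r_a)=a$. In this setting the solution is unique, and $\hat q_a\to r_a$ in probability as $N\to\infty$. Theorem 4 shows that a valid radius cannot converge to a constant below $r_\alpha$. The antithetic tube attains $r_{\alpha/2}$. Averaged over $U$, the padded tube has limiting radius at most

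$$r_\alpha+\pi\sigma_t,\qquad \sigma_t=\max\{s_t(e):e\in\mathcal E(\Sigma_t^y)\}.$$

Thus, on every distribution, the loss is at most a factor two in the level, or $\pi$ standard deviations in the radius.

Table 1 illustrates this for $f_t(x)=x$ on $\mathbb R^d$ with the Euclidean norm. The observed errors are independent $\mathcal N(0,\sigma^2I)$ vectors, and both noises are reported as $\mathcal N(0,\sigma^2I)$. The baseline adds radii for the observed errors and the label noise, each simultaneously valid at level $\alpha/2$. The entries are Gaussian quantile calculations.

**Table 1:** Limiting radii in units of $\sigma$. The last two rows show leading terms.

| Setting | Lower bound | Antithetic | Padded (mean) | Sum of radii |
|---|---|---|---|---|
| $H=d=1,\ \alpha=0.1$ | 2.33 | 2.77 | 5.47 | 3.92 |
| $H=1,\ d\to\infty$ | $\sqrt{2d}$ | $\sqrt{2d}$ | $\sqrt{2d}$ | $2\sqrt d$ |
| $d=1,\ H\to\infty$ | $2\sqrt{\log H}$ | $2\sqrt{\log H}$ | $2\sqrt{\log H}$ | $2\sqrt{2\log H}$ |

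In the second row, both tubes have smaller volume than the baseline by a factor $2^{d/2+o(d)}$, for each value of $U$. In low dimension, the antithetic tube is the useful one.

### 5.2 WHY EACH INGREDIENT IS NEEDED

The following results have $H=1$ and are proved in Appendix B.4.

**The factor two and the padding.**

**Proposition 1.** *Let $f\equiv0$, $d_y=1$, $s=|\cdot|$ and $\Sigma^y=\sigma^2>0$. For each $p\in(0,1/2]$ there is a law obeying Assumptions 1–3 with $\mathbb P(R>0)=p$, under which every set satisfying (3) contains $\sigma$ with probability at least $1-\alpha/(2p)$.*

If $a>p$, then $\hat q_a=0$ with probability tending to one. Taking $p$ just above $\alpha/2$ shows that no level above $\alpha/2$ works in Theorem 2. For $\alpha\le1/2$, taking $p$ just below $\alpha$ shows that level $\alpha$ requires expected padding of order $\sigma$.

**Swapping instead of covariance propagation.** NICP calibrates $s(e^{\rm obs}+\xi)$ with $\xi\sim\mathcal N(0,\Sigma^\xi)$ and centers its set at $f(x^{\rm obs})$. Its Jacobian version uses $\Sigma^\xi=J\Sigma J^\top$. Its Monte Carlo version uses $\Sigma^\xi=K^{-1}\sum_{k\le K}d_kd_k^\top$, where $d_k=F(\zeta_k)-F(0)$ and the $\zeta_k$ are independent draws from the report.

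**Proposition 2.** *Fix $N$, a level $a\ge1/(N+1)$ and $\delta>0$. For the Jacobian version, and for the Monte Carlo version with a suitable $K$, there are a model and a law obeying Assumptions 1–3, with exact Gaussian reports, under which NICP has coverage below $\delta$.*

These examples lie outside the hypotheses of Anonymous (2027). They show that lowering the level does not extend NICP to arbitrary models.

**Conditioning on the context.** Our assumptions hold given the true trajectory, whereas Anonymous (2027) requires the model error and label noise to be uncorrelated. Without a hypothesis on the true error, that weaker condition is not enough.

**Proposition 3.** *Let $f(x)=x$ on $\mathbb R^d$. There is a law under which $\epsilon=v\sim\mathcal N(0,\sigma^2I)$ is uncorrelated with $f(x)-y$, $e^{\rm obs}\sim\mathcal N(0,\sigma^2I)$, and $e^{\rm true}=2e^{\rm obs}$ with probability $1/2$.*

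For $\alpha<1/2$, the $(1-\alpha)$-quantile of $\|e^{\rm true}\|_2$ is then asymptotic to $2\sigma\sqrt d$, the sum of radii in Table 1.

## 6 CONCLUSION AND LIMITATIONS

Per-step noise reports suffice to cover a whole true trajectory, for any world model and any distribution of its errors. For affine models, our radii match the best possible ones up to a factor two in the level or a constant number of standard deviations.

The results need a noise *law* satisfying (4), which is more than a covariance bound. They do not cover arbitrary nonlinear feedback from estimation errors to true states. Theorem 4 concerns affine models and the class defined by our assumptions. A method that also exploits $v_t=\epsilon_{t+1}$ can do better on slow drift, and Appendix A.2 gives one such method without an optimality claim. We report no experiments.

## A REPORT CONSTRUCTION

The first two constructions produce samples from a valid report, which is all that Appendix C needs. Each sample uses fresh spare trajectories, without ground truth.

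### A.1 Disagreement Between Two Estimators

Suppose $\epsilon_t$ is independent of $\theta$. On a spare trajectory, run a second estimator whose error $\tilde\epsilon_t$ is symmetric and independent of $\epsilon_t$. The difference of the two estimates is $\epsilon_t-\tilde\epsilon_t$. Its law satisfies (4) with $\rho_t=\operatorname{Law}(\tilde\epsilon_t)$. Neither estimator has to report a covariance, and neither error has to be Gaussian.

### A.2 Temporal Correlation from Noisy Data

Consider a window of states $z_0,\dots,z_m$. Suppose their estimation errors $\epsilon=(\epsilon_0,\dots,\epsilon_m)$ form a centered Gaussian vector independent of $\theta$, and that we know only $\operatorname{Cov}(\epsilon_0)\preceq\Sigma_0$. Let $n_j$ be observed nominal displacements determined by $\theta$, and put $D_j=z_j^{\rm obs}-z_0^{\rm obs}-n_j$.

**Proposition 4.** *Let $D'$ and $D''$ come from two spare trajectories, let $\xi\sim\mathcal N(0,\Sigma_0)$ be independent of them, and fix $\omega\in(0,1)$. The law of*

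$$\zeta_j=\frac{\xi}{\sqrt\omega}+\frac{D'_j-D''_j}{\sqrt{2(1-\omega)}},\qquad j=0,\dots,m,$$

*satisfies (4) for the whole vector $\epsilon$.*

*Proof.* Write $\epsilon=A+\Delta$ with $A_j=\epsilon_0$ and $\Delta_j=\epsilon_j-\epsilon_0$. The inequality $(a+b)^2\le a^2/\omega+b^2/(1-\omega)$ gives the covariance intersection bound (Julier & Uhlmann, 1997)

$$\operatorname{Cov}(\epsilon)\preceq\operatorname{Cov}(A)/\omega+\operatorname{Cov}(\Delta)/(1-\omega).$$

Now $D=W+\Delta$, where $W$ is determined by $\theta$. The vector $(\Delta'-\Delta'')/\sqrt2$ has the law of $\Delta$. It is independent of $W'-W''$, which is symmetric. So $\zeta$ is a centered Gaussian vector with covariance at least $\operatorname{Cov}(\epsilon)$, plus an independent symmetric vector. This is (4). ∎

The window can then be treated as one query with a maximum norm over time, which removes the sum over its steps in (5). When the $D_j$ are small compared with the drift, $\zeta$ is close to one common shift. If the initial state is known, we may take $\Sigma_0=0$.

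### A.3 Bayesian Estimators and Linear Feedback

Suppose more generally that $x_t^{\rm obs}=x_t^0+a_t$ and $y_t=y_t^0+c_t$, where $\theta$ determines $x_t^0$ and $y_t^0$. Read $\epsilon_t=(a_t,c_t)$ in Assumptions 1 and 2, and redefine

$$F_t(\zeta^a,\zeta^c)=f_t(x_t^{\rm obs}+\zeta^a)-\zeta^c.$$

Equation (11) below then holds with $g_t(a,c)=f_t(x_t^0+a)-y_t^0-c$. The proofs of Theorems 1–3 and 5 use the observation model only through (11), so these theorems remain true.

This covers linear feedback driven by centered Gaussian sensor noise, given a bound on $\operatorname{Cov}(a_t,c_t)$. It also covers an estimator with Gaussian posteriors given the whole sensor record. There we take $\theta$ to be that record, $a_t=0$, and $y_t^0=y_t^{\rm obs}$ to be the posterior mean. Calibration then amounts to imputing labels, as in Stutz et al. (2023).

## B PROOFS

### B.1 Proof of Theorem 1

Fix $\theta$ and let $g_t(e)=f_t(x_t+e)-y_t$, a deterministic function. For every $\zeta$,

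$$F_t(\zeta)-y_t=g_t(\epsilon_t+\zeta),\qquad F_t(\zeta)-y_t^{\rm obs}=g_t(\epsilon_t+\zeta)-v_t. \tag{11}$$

The paths $(\epsilon,v)$ and $(\epsilon',v')$ are i.i.d. and independent of $\eta$. Exchanging them preserves the joint law and leaves $\epsilon_t+\epsilon'_t+\eta_t$ unchanged. Hence, jointly over $t$,

$$\begin{aligned}
\big(F_t(\zeta'_t)-y_t-v'_t\big)_t&=\big(g_t(\epsilon_t+\epsilon'_t+\eta_t)-v'_t\big)_t\\
&\overset d=\big(g_t(\epsilon_t+\epsilon'_t+\eta_t)-v_t\big)_t=\big(F_t(\zeta'_t)-y_t^{\rm obs}\big)_t.
\end{aligned}$$

Therefore

$$\mathbb E[\beta(q)\mid\theta]=\mathbb P\big(\exists t:s_t(F_t(\zeta'_t)-y_t^{\rm obs})>q\mid\theta\big).$$

Given $\mathcal T$, each $\zeta'_t$ has law $\nu_t$. By the union bound, the event on the right has conditional probability at most $\Lambda(q)$. Finally, $\mathbb E[\Lambda(q)\mid\theta]=\mathbb P(R>q\mid\theta)$. ∎

### B.2 Proofs of Theorem 2 and Theorem 3

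*Proof of Theorem 2.* Condition on $\mathcal T$ and fix $t$. Put

$$E^+=F_t(\zeta'_t)-y_t-v'_t,\qquad E^-=F_t(-\zeta'_t)-y_t+v'_t.$$

The pair $(\zeta'_t,v'_t)$ is symmetric, by Assumption 2 and the symmetry of $\eta_t$. So $E^+$ and $E^-$ have the same conditional law. By (6), each lies outside $B_t(q)$ with probability at most $\beta(q)$.

Their midpoint is $\bar F_t(\zeta'_t)-y_t$. Since $B_t(q)$ is convex, it follows that $\pi_t(y_t)\le2\beta(q)$. This holds for every $t$, and all queries use the same $U$. Thus

$$\mathbb P\big(\exists t:y_t\notin C_t^{\rm A}(q)\mid\mathcal T\big)=\max_t\pi_t(y_t)\le2\beta(q). \tag{12}$$

Theorem 1 now gives (8).

The quantile $\hat q_{\alpha/2}$ is independent of the test trajectory and $U$. Applying (8) conditionally on it, and then (2), proves (3). If the quantile is infinite, the sets are the whole space.

For the volume, Tonelli's theorem gives

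$$\mathbb E_U\operatorname{vol}C_t^{\rm A}(q)=\int(1-\pi_t(y))\,dy=\int\operatorname{vol}\big(\bar F_t(\zeta)+B_t(q)\big)\,\nu_t(d\zeta)=\operatorname{vol}B_t(q).\qquad∎$$

*Proof of Theorem 3.* Let $X$ be centered with covariance at most $\Sigma$, and let $G$ be an event of probability $1-\beta>0$. For every $u$, the Cauchy–Schwarz inequality gives

$$u^\top\mathbb E[X\mid G]=\frac{\operatorname{Cov}(u^\top X,\mathbf 1_G)}{1-\beta}\le\sqrt{\frac{\beta}{1-\beta}}\sqrt{u^\top\Sigma u}.$$

The support function of $\mathcal E(\Sigma)$ is $\sqrt{u^\top\Sigma u}$, so

$$\mathbb E[X\mid G]\in\sqrt{\beta/(1-\beta)}\;\mathcal E(\Sigma). \tag{13}$$

Condition on $\mathcal T$ and $U$, and suppose $\beta=\beta(q)<U$. Let $G$ be the event that $F_t(\zeta'_t)-y_t-v'_t\in B_t(q)$ for all $t$. It has probability $1-\beta$. By convexity, for every $t$,

$$\mu_t-y_t+\mathbb E[F_t(\zeta'_t)-\mu_t\mid G]-\mathbb E[v'_t\mid G]\in B_t(q).$$

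Apply (13) to the two conditional means, with $\Sigma=\Sigma_t^f$ and $\Sigma=\Sigma_t^y$. The ball and both ellipsoids are symmetric, and $\beta<U$. Hence $y_t\in C_t^{\rm P}(q)$ for all $t$.

A miss therefore requires $U\le\beta(q)$, which has probability $\mathbb E[\beta(q)\mid\theta]$ given $\theta$. Theorem 1 gives (10), and (2) gives (3). ∎

With $U$ replaced by $1/2$, apply Markov's inequality to $\max_t\pi_t(y_t)$ or to $\beta(q)$. This gives the doubled bounds stated in Section 4.3.

### B.3 Proof of Theorem 4

Let $w=(w_t)_{t\le H}$ have the given distribution of observed errors. Since the predictors are affine,

$$\lambda_t(q)=\nu_t\{\zeta:s_t(w_t+J_t\zeta)>q\}.$$

So the conditional law of $R$ depends only on $w$. We construct an admissible law with the same observed errors, under which the largest true error has this conditional law.

Take $\theta=w$, $x_t=0$ and $y_t=b_t-w_t$. Each $\lambda_t$ is continuous and decreases strictly from $1$ to $0$ on $[0,\infty)$, because $J_t\zeta$ has a positive density. Hence there is a unique $q_0=q_0(w)\ge0$ with $\sum_t\lambda_t(q_0)=1$.

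Following Lai & Robbins (1976), choose an index $I$ with $\mathbb P(I=t\mid w)=\lambda_t(q_0)$. Draw $\epsilon_t$ from $\nu_t$ conditioned on $s_t(w_t+J_t\epsilon_t)>q_0$ if $t=I$, and conditioned on the complement otherwise. Then $\epsilon_t\sim\nu_t$ given $w$. Set $v_t=J_t\epsilon_t$.

Assumptions 1–3 all hold, and

$$e_t^{\rm obs}=w_t,\qquad e_t^{\rm true}=w_t+J_t\epsilon_t.$$

For $q\ge q_0$, the events $\{s_t(e_t^{\rm true})>q\}$ are disjoint. For $q<q_0$, the event with $t=I$ always occurs. In both cases,

$$\mathbb P\big(\max_ts_t(e_t^{\rm true})>q\mid w\big)=\Lambda(q).$$

The radius $\hat r$ has the same distribution under the given and constructed laws, and is independent of the test trajectory. Its miscoverage under the constructed law is therefore exactly $\mathbb P(R_{N+1}>\hat r)$, which must be at most $\alpha$. ∎

*Radii that use the observed states.* In both laws, replace $(x_t,y_t)$ by $(x_t+h_t,\,y_t+J_th_t)$, with independent $h_t\sim\mathcal N(0,\tau^2I)$. This preserves the assumptions and all errors. For any random pair $(X,W)$ independent of $h$, dominated convergence shows that the total variation distance between $(X+h,W)$ and $(h,W)$ tends to zero as $\tau\to\infty$.

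So in both laws we may replace the observed inputs by $h$ at cost $o(1)$. The observed labels are functions of the observed inputs and errors. The proof then gives $\mathbb P(R_{N+1}>\hat r)\le\alpha+o(1)$ for any valid radius computed from all calibration data and test inputs.

### B.4 Proofs of Propositions 1–3

*Proof of Proposition 1.* Take $x=\epsilon=0$ and $\nu=\delta_0$. With probability $2p$, let $y=\sigma$ and $v=\pm\sigma$ with a fair sign. Otherwise let $y=v=0$. Then $R=|y^{\rm obs}|$ equals $2\sigma$ with probability $p$ and is zero otherwise. The test input is constant, so any prediction set $C$ is independent of the test target. Validity requires $2p\,\mathbb P(\sigma\notin C)\le\alpha$. ∎

*Proof of Proposition 2.* Take $x=y=0$ and $\epsilon=v=Z\sim\mathcal N(0,I_d)$, with exact reports and the Euclidean norm. Since $a\ge1/(N+1)$, the radius is at most the largest calibration score.

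For the Jacobian version, take $d=1$ and let $f$ round to the nearest multiple of $h>0$. Then $J=0$ almost surely and $|e^{\rm obs}|\le h/2$. Coverage requires $f(Z)=0$, whose probability tends to zero with $h$.

For the Monte Carlo version, fix $c\in(0,1)$. Let $f(x)=x$ if $\|x\|^2\le3d/2$, and $f(x)=cx$ otherwise. For fixed $K$, with probability tending to one as $d\to\infty$,

$$e^{\rm obs}=0,\qquad e^{\rm true}=Z,\qquad d_k=(c-1)Z+c\,\zeta_k.$$

Write $\xi=K^{-1/2}\sum_k\chi_kd_k$ with independent standard normal scalars $\chi_k$. By the law of large numbers, $\|e^{\rm true}\|^2/d\to1$ and

$$\frac{\|\xi\|^2}{d}\to V:=(1-c)^2\Big(K^{-1/2}\sum_k\chi_k\Big)^2+\frac{c^2}{K}\sum_k\chi_k^2$$

in probability. As $K\to\infty$, the probability $\mathbb P(V<1)$ tends to $\mathbb P\big(\chi_1^2<(1+c)/(1-c)\big)$. This in turn tends to one as $c\uparrow1$.

Choose $c$ and then $K$ so that $N\,\mathbb P(V\ge1)<\delta/2$. For large $d$, all $N$ calibration scores are smaller than the norm of the true test error with probability above $1-\delta$. ∎

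*Proof of Proposition 3.* Let $w\sim\mathcal N(0,\sigma^2I)$ and let $\chi$ be an independent fair sign. Take $x=0$, $y=-w$ and $\epsilon=v=\chi w$. Then $v\sim\mathcal N(0,\sigma^2I)$ and $\mathbb E[wv^\top]=0$. Moreover $f(x)-y=e^{\rm obs}=w$ and $e^{\rm true}=(1+\chi)w$. ∎

## C ALGORITHM WITH FINITELY MANY MODEL EVALUATIONS

**Algorithm 1** (inputs: a level $a$ and integers $L,M\ge1$; all draws are independent).

1. For each calibration trajectory and each query $t$, draw $L$ samples $\zeta\sim\nu_t$ and compute $s_t(F_t(\zeta)-y_t^{\rm obs})$.
2. For each calibration trajectory, draw $\ell$ uniformly from $\{1,\dots,L\}$. Its score $R^{(L)}$ is the $\ell$-th largest of its $LH$ values.
3. Compute the conformal quantile $\hat q_a$ of these scores.
4. At test query $t$, draw $\zeta_{t,1},\dots,\zeta_{t,M}\sim\nu_t$ and output $C_t=\bigcup_{j\le M}\big(\bar F_t(\zeta_{t,j})+B_t(\hat q_a)\big)$.

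For an affine model, the $M$ balls coincide.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathbb P(\exists t:y_t\notin C_t)\le\frac{2H^{1/M}}{1-1/(2\sqrt L)}\;a.$$

*For $H=1$, the bound is $2a$ for all $L$ and $M$.*

*Proof.* Fix $q$ and condition on $\mathcal T$. With radius $q$, query $t$ misses with probability $\pi_t(y_t)^M$. By (12) and the inequality $\min\{1,u\}\le u^{1/M}$, the probability of any miss is at most

$$\min\{1,H(2\beta(q))^M\}\le2H^{1/M}\beta(q).$$

Next let $S$ count the values in step 1 that exceed $q$. It is a sum of independent Bernoulli variables, with mean $m=L\sum_t\lambda_t(q)$ and variance at most $m$. Hence

$$\mathbb E|S-L|\le\sqrt{m+(m-L)^2}\le|m-L|+\frac{\min\{m,L\}}{\sqrt L}.$$

To check the last inequality, square both sides. For $m\le L$, it follows from $2(L-m)/\sqrt L+m/L\ge1$. For $m\ge L$, it follows from $2(m-L)\sqrt L+L\ge m$.

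Since $\min\{S,L\}=(S+L-|S-L|)/2$, we obtain

$$\mathbb P(R^{(L)}>q\mid\mathcal T)=\frac{\mathbb E\min\{S,L\}}{L}\ge\Big(1-\frac1{2\sqrt L}\Big)\Lambda(q).$$

If $H=1$, then $S\le L$ and the left side equals $\Lambda(q)$.

Theorem 1 gives $\mathbb E\beta(q)\le\mathbb E\Lambda(q)$. Combine these bounds conditionally on $q=\hat q_a$, and apply (2) to the scores $R^{(L)}$. ∎
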